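\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\EE{\mathbb{E}}
\def\XX{\mathcal{X}}
\def\HH{\mathcal{H}}
\def\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Minimax Rates of Deep Convolutional Networks for\\ Additive Ridge Functions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolutional networks can learn some structured regression functions at rates that do not deteriorate with the input dimension. Fang and Cheng proved that least squares over deep ReLU convolutional networks with one fully connected layer is minimax optimal, up to a logarithm, for additive ridge functions. Their proof uses bounds on polynomial roots, layer-by-layer estimates and two concentration inequalities. We give a short, self-contained proof that needs none of these. The convolutional part of the network does not grow with the sample, so compactness controls it, and one exponential moment then bounds the risk. The proof works for every fixed weight bound $B\ge1$, whereas the original bound depends on the unknown target. We also prove the matching lower bound directly.
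\end{abstract}

\section{Introduction}

A convolutional layer has far fewer parameters than a dense one, and a basic question in the theory of deep learning is whether networks built from such layers can still be statistically optimal. A natural test case is the class of additive ridge functions
$$\sum_{k=1}^m g_k(\xi_k\cdot x),$$
which underlies projection pursuit regression \citep{friedman}. Both the directions $\xi_k\in\RR^d$ and the univariate functions $g_k$ are unknown. When the $g_k$ are Lipschitz-$\alpha$, one hopes for the one-dimensional rate $n^{-2\alpha/(2\alpha+1)}$ of \citet{stone}.

On the approximation side, \citet{zhou} showed how to realize a long convolution by many short ones: one factors a polynomial and chooses biases that keep every ReLU in its linear range. \citet{ffhz} combined this with linear splines to approximate additive ridge functions. For statistical purposes, \citet{mao} bounded the resulting filters through Cauchy's root bound and Vieta's formulas.

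On the statistical side, \citet{fc} followed this route and proved the rate $n^{-2\alpha/(2\alpha+1)}\log n$ for additive ridge functions. They estimate in turn the roots, filters, biases, layer outputs and layer perturbations. They then combine Bernstein's inequality with a uniform ratio inequality and integrate the tail. Their lower bound uses the Varshamov--Gilbert bound and a many-hypothesis testing theorem. We know of no other proof of their result. Later, \citet{yang} obtained nearly optimal rates for a different, multi-channel architecture, using a general covering lemma that is again proved by induction over the layers.

Our starting point is that the convolutional layers need not be estimated at all. Only the last layer grows with the sample. It has order $N$ neurons, and its output coefficients are allowed to have size $NB$, while interpolating a Lipschitz-$\alpha$ function requires only size $O(N^{1-\alpha})$. The convolutions may therefore deliver $\lambda\,\xi_k\cdot x$ in place of $\xi_k\cdot x$, with any fixed $\lambda>0$, and the last layer has room to undo the factor. Compactness supplies one $\lambda$ for all targets. It also supplies the only Lipschitz constant that the covering argument needs.

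The paper makes the following contributions.
\begin{itemize}
\item We prove the upper bound of \citet{fc} without root bounds, layerwise output and perturbation estimates, or tail inequalities. The deepest fact used is the fundamental theorem of algebra.
\item We obtain it for every weight bound $B\ge1$. One hypothesis space, chosen without knowledge of the directions, thus attains the rate uniformly over the class.
\item We prove their lower bound, with an explicit constant, by flipping one sign at a time and applying the Cauchy--Schwarz inequality.
\end{itemize}

Several ingredients are borrowed, although we prove them here. The factorization, the biases and the use of splines come from \citet{zhou} and \citet{ffhz}. Moving scale between ReLU layers is a familiar device, used for example by \citet{jiao} and \citet{yang}. The exponential moment argument is classical \citep{barron,zhang,vanerven}. The lower bound follows the method of \citet{assouad} in its Hellinger form; see \citet[Chapter 2]{tsybakov}.

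\section{Problem setting}

We use the networks of \citet{fc}. Fix integers $m\ge1$ and $2\le S\le d$, and put
$$J=\Big\lceil\frac{md-1}{S-1}\Big\rceil,\qquad d_j=d+jS,\qquad \sigma(u)=\max\{u,0\}.$$
A filter $w=(w_0,\dots,w_S)$ maps $x\in\RR^D$ to $w*x\in\RR^{D+S}$, where $(w*x)_i=\sum_{l=1}^D w_{i-l}x_l$ and entries out of range are zero. We identify $w$ with the polynomial $\sum_i w_iz^i$, so that composing filters multiplies polynomials, and we write $\|w\|_1=\sum_i|w_i|$. The convolutional layers are $h^{(0)}(x)=x$ and
$$h^{(j)}(x)=\sigma\big(w^{(j)}*h^{(j-1)}(x)-b^{(j)}\big)\in\RR^{d_j},\qquad j=1,\dots,J,$$
where the middle entries of each bias are tied:
\begin{equation}\label{tied}
b^{(j)}_{S+1}=\dots=b^{(j)}_{d_j-S}.
\end{equation}
The fully connected layer has $m$ blocks of $2N+3$ neurons, and block $k$ reads coordinate $kd$ of $h^{(J)}$. The hypothesis space $\HH=\HH_{J,B,S,N}$ consists of the functions
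\begin{equation}\label{output}
x\mapsto\sum_{k=1}^m\sum_{i=1}^{2N+3}c_{ki}\,\sigma\big(v_{ki}\,h^{(J)}_{kd}(x)-b^{(J+1)}_{ki}\big)
\end{equation}
whose parameters satisfy, in every layer,
\begin{equation}\label{bounds}
\|w^{(j)}\|_\infty\le B,\qquad \|b^{(j)}\|_\infty\le2((S+1)B)^j,\qquad |v_{ki}|\le1,\qquad |c_{ki}|\le NB.
\end{equation}
The $v_{ki}$ are the nonzero entries of the connection matrix. All our proofs apply unchanged if they are frozen at $1$.

\subsection{Statistical learning framework}

Let $\XX$ be the closed Euclidean unit ball of $\RR^d$. The sample $D=\{(x_i,y_i)\}_{i=1}^n$ is drawn independently from a Borel probability measure $\rho$ on $\XX\times[-M,M]$, with marginal $\rho_\XX$ and regression function $f_\rho(x)=\EE[y\mid x]$. Let $f_{D,\HH}$ be any measurably chosen minimizer of $\sum_i(f(x_i)-y_i)^2$ over $\HH$. The estimator is $\pi_Mf_{D,\HH}$, where $\pi_M$ clips values to $[-M,M]$.

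For a bounded measurable $f$, define the excess loss $\ell_f(x,y)=(f(x)-y)^2-(f_\rho(x)-y)^2$. Its mean and its empirical mean are
$$R(f)=\EE\,\ell_f=\|f-f_\rho\|^2_{\rho_\XX},\qquad R_D(f)=\frac1n\sum_{i=1}^n\ell_f(x_i,y_i),$$
where $\|\cdot\|_{\rho_\XX}$ is the norm of $L^2(\rho_\XX)$.

\subsection{Additive ridge functions}

For $0<\alpha\le1$ and $G,L>0$, let $\Theta=\Theta_{m,\alpha,G,L}$ be the set of functions $\sum_{k=1}^mg_k(\xi_k\cdot x)$ on $\XX$ such that
$$0<\|\xi_k\|_2\le1,\qquad |g_k(u)|\le G,\qquad |g_k(u)-g_k(u')|\le L|u-u'|^\alpha\qquad(u,u'\in[-1,1]).$$
Our results also hold if $L$ is taken to bound the sum of the supremum norm and the Lipschitz-$\alpha$ constant.

\section{Main results}

The main theorem is deduced below from two lemmas and an oracle inequality. These are proved in the Appendix, as is the lower bound.

\subsection{Approximation and covering numbers}

We first show that $\HH$ contains a good approximation to every target as soon as the last layer is wide enough.

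\begin{lemma}\label{lem:approx}
Let $B\ge1$. There is an integer $N_0\ge2$, depending only on $S,d,m,\alpha,B,G,L$, such that for all $N\ge N_0$ and $f\in\Theta$ some $h\in\HH$ satisfies $\|h-f\|_\infty\le mLN^{-\alpha}$.
\end{lemma}

Let $\mathcal N(\delta,\HH)$ be the least number of closed balls of radius $\delta$ in $C(\XX)$ that cover $\HH$.

\begin{lemma}\label{lem:cover}
Let $p=(3S+2)J+3m(2N+3)$. There is $K\ge1$, depending only on $S,d,m,B$, such that $\mathcal N(\delta,\HH)\le\lceil KN^2/\delta\rceil^{p}$ for all $N\in\NN$ and $\delta>0$.
\end{lemma}

\subsection{Oracle inequality in expectation}

Since the main theorem concerns an expectation, we bound the expectation directly.

\begin{theorem}\label{thm:oracle}
For every $h\in\HH$ and $\delta>0$,
$$\EE\|\pi_Mf_{D,\HH}-f_\rho\|^2_{\rho_\XX}\le2\|h-f_\rho\|^2_{\rho_\XX}+12M\delta+\frac{64M^2}{n}\log\mathcal N(\delta,\HH).$$
\end{theorem}

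\subsection{Mean squared error}

We can now prove the main theorem of \citet{fc}, with an arbitrary weight bound $B\ge1$.

\begin{theorem}\label{thm:main}
Let $2\le S\le d$, $0<\alpha\le1$ and $B\ge1$. There is a constant $C$, depending only on $S,d,m,M,\alpha,B,G,L$, with the following property. Whenever $|y|\le M$ almost surely and $f_\rho\in\Theta$,
$$\EE\|\pi_Mf_{D,\HH}-f_\rho\|^2_{\rho_\XX}\le C\max\Big\{N^{-2\alpha},\frac{N\log N}{n}\Big\}\qquad\text{for all }n,N\in\NN.$$
For $n\ge2$ and $N=\lceil n^{1/(1+2\alpha)}\rceil$, the right side is at most $2Cn^{-2\alpha/(1+2\alpha)}\log n$.
\end{theorem}

\begin{remark}\label{rem:constant}
\citet{fc} take $B=\max\{2^S(1+1/|(\xi_m)_l|)^S,4G\}$, where $(\xi_m)_l$ is the first nonzero coordinate of $\xi_m$. This value is unbounded as the target varies, and it is always at least $\max\{4^S,4G\}$. Their constant is explicit and, like ours, involves the Lipschitz constants of the $g_k$. Nothing is lost by our use of compactness: for every $B\ge\max\{4^S,4G\}$ one can take
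$$C=O\big(m^2L^2+M+M^2m^2d^2\log B\big)$$
with an absolute implied constant. We check this at the end of the Appendix; the theorem does not rely on it.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $N<N_0$, the error is at most $4M^2\le4M^2N_0^{2\alpha}N^{-2\alpha}$. If $N\ge N_0$, apply Theorem \ref{thm:oracle} with $h$ from Lemma \ref{lem:approx} and $\delta=N^{-2}$. By Lemma \ref{lem:cover},
\begin{equation}\label{final}
\EE\|\pi_Mf_{D,\HH}-f_\rho\|^2_{\rho_\XX}\le(2m^2L^2+12M)N^{-2\alpha}+\frac{64M^2p}{n}\log\lceil KN^4\rceil .
\end{equation}
The first claim follows because $p=O(N)$ and $N\ge2$. For the second, use $N\le2n^{1/(1+2\alpha)}$, $N\le n$ and $2\log n\ge1$.
\end{proof}

\subsection{Lower bound for additive ridge functions}

Let $\mathcal M(\Theta)$ be the set of Borel probability measures $\rho$ on $\XX\times[-M,M]$ with $f_\rho\in\Theta$.

\begin{theorem}\label{thm:lower}
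For all $m,n\ge1$ and $G,L,M>0$, with the infimum taken over all estimators,
$$\inf_{\hat f_n}\sup_{\rho\in\mathcal M(\Theta)}\EE\|\hat f_n-f_\rho\|^2_{\rho_\XX}\ge\frac{\min\{G,L,M\}^2}{250}\,n^{-\frac{2\alpha}{2\alpha+1}}.$$
\end{theorem}

\citet{fc} assume $M\ge4mG$, in which case our constant is $\min\{G,L\}^2/250$. Their notation suppresses the dependence on $L$, but it cannot be avoided: the sample mean has risk at most $4m^2L^2+M^2/n$, which tends to $M^2/n$ as $L\to0$.

The proof uses only functions of the first coordinate of $x$. That coordinate is a polynomial, so we also recover their corollary.

\begin{corollary}
Theorem \ref{thm:lower} remains true if $\Theta$ is replaced by the class of functions $\sum_{k=1}^mg_k(Q(x))$, where the $g_k$ are as before and $Q$ ranges over the polynomials mapping $\XX$ into $[-1,1]$.
\end{corollary}

\section{Conclusion and discussion}

The rate for additive ridge functions rests on two qualitative properties of the convolutional layers. They reproduce the linear features up to a fixed affine change, and they depend in a Lipschitz way on a fixed number of parameters. The dependence on $N$ and $n$ is then that of a univariate spline problem. Since $B$ no longer depends on the target, Theorems \ref{thm:main} and \ref{thm:lower} bound the same worst-case risk from both sides.

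The compactness arguments require a depth that does not grow with $n$. For growing depth, quantitative estimates such as those of \citet{yang} are still needed. We have not determined whether the constant remains polynomial in $d$ when $B=1$, or whether the logarithm is necessary for this estimator.

\appendix
\section{Appendix: Proof of Main Results}

\subsection*{Proof of Lemma \ref{lem:approx}}

\emph{Filters.} Let $f=\sum_kg_k(\xi_k\cdot x)\in\Theta$ and put $W(z)=\sum_{k=1}^m\sum_{l=1}^d(\xi_k)_l\,z^{kd-l}$. Then
$$(W*x)_{kd}=\xi_k\cdot x,\qquad 0<\|W\|_1\le md,\qquad \deg W\le J(S-1).$$
Split $W$ into real factors of degree at most two, and collect these into groups, closing a group once its degree reaches $S-1$ or $S$. There are at most $J$ groups. Padding with constants and normalizing, we get $W=\gamma P_1\cdots P_J$ with $\gamma>0$, $\deg P_j\le S$ and $\|P_j\|_1=1$.

The set of all such normalized $J$-tuples is compact, and a product of nonzero polynomials is nonzero. So $\|P_1\cdots P_J\|_1$ has a minimum $\kappa=\kappa(S,J)>0$ on this set, and $\gamma\le md/\kappa$. Define
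$$\lambda=\min\{1,\kappa B^J/(md)\},\qquad w^{(j)}=(\lambda\gamma)^{1/J}P_j .$$
Then $\|w^{(j)}\|_1\le B$, the product of the filters is $\lambda W$, and $\lambda$ does not depend on $f$.

\emph{Biases.} For $x\in\XX$, the entries of $u^{(j)}=w^{(j)}*\dots*w^{(1)}*x$ lie in $[-B^j,B^j]$. Writing $\one_r$ for the all-ones vector of $\RR^r$, take
$$b^{(1)}=-B\one_{d_1},\qquad b^{(j)}=B^{j-1}w^{(j)}*\one_{d_{j-1}}-B^j\one_{d_j}\quad(2\le j\le J).$$
These biases are bounded by $2B^j$. They satisfy \eqref{tied}, because the middle entries of $w*\one$ all equal $\sum_iw_i$. By induction, the argument of $\sigma$ in layer $j$ is $u^{(j)}+B^j\one_{d_j}\ge0$. Hence $h^{(J)}_{kd}(x)=B^J+\lambda\,\xi_k\cdot x$, and
\begin{equation}\label{ramp}
\sigma\big(h^{(J)}_{kd}(x)-(B^J+\lambda t)\big)=\lambda\,\sigma(\xi_k\cdot x-t).
\end{equation}
For $|t|\le2$ the bias here has modulus at most $3B^J$, which \eqref{bounds} allows.

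\emph{Last layer.} Take the knots $t_1=-2$ and $t_i=-1+(i-2)/N$ for $2\le i\le2N+2$. Let $\phi_k$ be the linear spline that vanishes at $t_1$ and equals $g_k$ at the other knots. For $u\in[-1,1]$, the value $\phi_k(u)$ is a convex combination of values of $g_k$ at points within $1/N$ of $u$, so $|\phi_k(u)-g_k(u)|\le LN^{-\alpha}$. If $s_{ki}$ is the slope of $\phi_k$ on $[t_i,t_{i+1}]$ and $s_{k0}=0$, then on $[-2,1]$
$$\phi_k(u)=\sum_{i=1}^{2N+1}(s_{ki}-s_{k,i-1})\,\sigma(u-t_i),\qquad |s_{ki}|\le G+LN^{1-\alpha}.$$
By \eqref{ramp}, $h(x)=\sum_k\phi_k(\xi_k\cdot x)$ has the form \eqref{output}, with $v_{ki}=1$, $c_{ki}=(s_{ki}-s_{k,i-1})/\lambda$ and two unused neurons in each block. Since $\alpha>0$, there is $N_0\ge2$ such that $2(G+LN^{1-\alpha})/\lambda\le NB$ for all $N\ge N_0$. For these $N$ we have $h\in\HH$ and $\|h-f\|_\infty\le mLN^{-\alpha}$. \qed

\subsection*{Proof of Lemma \ref{lem:cover}}

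A convolutional layer has $S+1$ filter entries and at most $2S+1$ free biases, and a neuron of the last layer has three parameters. Dividing each parameter by its bound in \eqref{bounds}, we may therefore write $\HH=\{f_\theta:\theta\in[-1,1]^p\}$.

The sum \eqref{output} has at most $5mN$ terms. Each equals $N\Phi_k(\vartheta,x)$, where $\vartheta$ lists the normalized parameters of the convolutional layers and of that one neuron, and the functions $\Phi_1,\dots,\Phi_m$ do not depend on $N$. They are built from sums, products and $\sigma$, so they are locally Lipschitz in $(\vartheta,x)$. On their compact domain they thus have a common Lipschitz constant $\Lambda=\Lambda(S,d,m,B)\ge1$. With $K=5m\Lambda$,
$$\|f_\theta-f_{\theta'}\|_\infty\le KN^2\|\theta-\theta'\|_\infty .$$
Cut $[-1,1]^p$ into $\lceil KN^2/\delta\rceil^p$ equal cubes. Their centers give the required cover. \qed

\subsection*{Proof of Theorem \ref{thm:oracle}}

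Put $Z(f)=R(f)-2R_D(f)$ and $t=1/(32M^2)$. If $|f|\le M$, then $|\ell_f|\le4M^2$, and the identity $\ell_f=(f-f_\rho)(f+f_\rho-2y)$ gives $\EE\ell_f^2\le16M^2R(f)$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$,
$$\EE e^{-t\ell_f}\le1-tR(f)+16M^2t^2R(f)=1-tR(f)/2\le e^{-tR(f)/2}.$$
By independence, $\EE e^{ntZ(f)/2}\le1$. Let $f_1,\dots,f_{\mathcal N}$ be the centers of a minimal $\delta$-cover of $\HH$, clipped by $\pi_M$. Jensen's inequality gives
$$\EE\max_jZ(f_j)\le\frac2{nt}\log\sum_j\EE e^{ntZ(f_j)/2}\le\frac{64M^2}{n}\log\mathcal N .$$
The function $\hat f=\pi_Mf_{D,\HH}$ is uniformly within $\delta$ of some $f_j$. Then $|\ell_{\hat f}-\ell_{f_j}|\le4M\delta$, so $Z(\hat f)\le Z(f_j)+12M\delta$. Clipping moves a prediction no farther from any $y\in[-M,M]$, so $R_D(\hat f)\le R_D(f_{D,\HH})\le R_D(h)$. Therefore
$$R(\hat f)=2R_D(\hat f)+Z(\hat f)\le2R_D(h)+12M\delta+\max_jZ(f_j).$$
Take expectations and use $\EE R_D(h)=R(h)$. \qed

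\subsection*{Proof of Theorem \ref{thm:lower}}

Put $\tau=\min\{G,L,M\}$, $q=\lceil n^{1/(2\alpha+1)}\rceil$ and $a=\tau q^{-\alpha}/5$. The zeros of $\sin(\pi qu)$ cut $[-1,1]$ into intervals $I_1,\dots,I_{2q}$. For $\omega\in\{\pm1\}^{2q}$, let $g_\omega(u)=\omega_i\,a\sin(\pi qu)$ on $I_i$. This function is bounded by $a$ and is $\pi aq$-Lipschitz, so
$$|g_\omega(u)-g_\omega(u')|\le\pi a\min\{1,q|u-u'|\}\le\pi aq^\alpha|u-u'|^\alpha .$$
Since $a+\pi aq^\alpha\le\tau$, the function $f_\omega(x)=g_\omega(e_1\cdot x)$ lies in $\Theta$; here $e_1=(1,0,\dots,0)$ and the other $m-1$ components are zero.

Fix any probability measure $\mu$ on $\XX$ under which $e_1\cdot x$ is uniform on $[-1,1]$. Let $\nu$ be the product of $\mu$ and the uniform law on $\{\pm M\}$, and let $\rho_\omega$ have density $p_\omega=1+yf_\omega(x)/M^2$ with respect to $\nu$. Then $\rho_\omega$ has marginal $\mu$ and regression function $f_\omega$. Write $P_\omega=p_\omega^{\otimes n}$ for the density of the sample.

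Fix $i$, and let $\omega'$ be $\omega$ with its $i$th sign flipped. On the slab $\{e_1\cdot x\in I_i\}$, which has measure $1/(2q)$, we have $\sqrt{p_\omega p_{\omega'}}=\sqrt{1-f_\omega^2/M^2}\ge1-a^2/M^2$. Off the slab, $\sqrt{p_\omega p_{\omega'}}=p_\omega$, whose average over $y$ is $1$. Using $n\le q^{2\alpha+1}$, we get
$$\int\sqrt{P_\omega P_{\omega'}}\,d\nu^n\ge\Big(1-\frac{a^2}{2qM^2}\Big)^n\ge1-\frac{na^2}{2qM^2}\ge0.98 .$$
Given an estimator, put $r_\omega(x)=\int(\hat f_n(x)-f_\omega(x))^2P_\omega\,d\nu^n$. For $x$ in the slab,
$$2|f_\omega(x)|\le|\hat f_n(x)-f_\omega(x)|+|\hat f_n(x)-f_{\omega'}(x)| .$$
Multiply by $\sqrt{P_\omega P_{\omega'}}$, integrate over the sample and apply the Cauchy--Schwarz inequality. This gives $1.96\,|f_\omega(x)|\le\sqrt{r_\omega(x)}+\sqrt{r_{\omega'}(x)}$, and hence
$$\tfrac12\big(r_\omega(x)+r_{\omega'}(x)\big)\ge0.96\,a^2\sin^2(\pi q\,e_1\cdot x).$$
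Flipping a sign permutes $\{\pm1\}^{2q}$, so the average of $r_\omega(x)$ over all $\omega$ obeys the same bound, for every $x\in\XX$. Integrating against $\mu$ and using $q\le2n^{1/(2\alpha+1)}$, we find that the risk under some $\rho_\omega$ is at least
$$0.48\,a^2\ge\frac{\tau^2}{250}\,n^{-2\alpha/(2\alpha+1)},$$
as claimed. \qed

\subsection*{Proof of Remark \ref{rem:constant}}

Let $B\ge\max\{4^S,4G\}$. We evaluate the two constants obtained above by compactness.

By an inequality of \citet{mahler}, nonzero complex polynomials with product $P=P_1\cdots P_J$ satisfy $\prod_j\|P_j\|_1\le2^{\deg P}\|P\|_1$. Thus $\kappa B^J\ge2^{JS}\ge2^{md-1}\ge md$, and $\lambda=1$. The slopes also satisfy $|s_{ki}|\le2GN$, so $|c_{ki}|\le4GN\le NB$ for every $N$. We may therefore take $N_0=2$.

Lemma \ref{lem:cover} uses only the Lipschitz constant of $\Phi_k$ in $\vartheta$ for fixed $x$. Give functions of $\vartheta$ the norm $\sup|u|+\operatorname{Lip}(u)$, which is submultiplicative and is not increased by $\sigma$. An input coordinate has norm at most $1$, and a parameter with bound $r$ has norm $2r$. Put $A=(S+1)B$. Since $2A(6A)^{j-1}+4A^j\le(6A)^j$, every neuron in layer $j\le J+1$ has norm at most $(6A)^j$. We may therefore take $\Lambda=2B(6A)^{J+1}$.

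Finally, $SJ\le3md$ gives $p=O(mdN)$ and $\log K=O(md\log B)$. Substituting into \eqref{final} yields the stated constant. \qed

\end{document}
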